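\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wpriv}{w_{\mathrm{priv}}}

\title{Private ERM for Smooth Objectives from One Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhang, Zheng, Mou and Wang
that gradient descent with output perturbation is private and nearly optimal for
smooth, strongly convex empirical risk minimization after logarithmically many steps.
Earlier proofs obtain the sensitivity of the iterates from co-coercivity of the
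gradient, or from the contraction property that it implies. We use neither. The gap
between two runs evolves as a single gradient step on the objective minus a linear
function, so the elementary inequality that proves convergence also proves stability.
The same inequality covers convex losses that are not strongly convex.
\end{abstract}

\section{Introduction}

Output perturbation is the most direct way to make empirical risk minimization (ERM)
differentially private \cite{DMNS}: train as usual, then add noise to the result.
Chaudhuri et al.\ \cite{CMS} analyzed it for the exact minimizer. Zhang et al.\
\cite{ZZMW} showed that, for $\beta$-smooth and $\mu$-strongly convex losses, the
minimizer can be replaced by the result of logarithmically many steps of gradient
descent (GD). With $n$ records in dimension $d$, the excess empirical risk is
$O(d^2/(n\eps)^2)$ under $\eps$-DP and $O(d\log(1/\delta)/(n\eps)^2)$ under
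$(\eps,\delta)$-DP. In $n$ and $d$ these rates meet the lower bounds of Bassily et
al.\ \cite{BST}. This result, Theorems 1 and 2 of \cite{ZZMW}, is our subject.

The work lies in bounding the distance between runs of GD on neighboring datasets. The
proof in \cite{ZZMW} starts from the strongly convex form of co-coercivity
\cite[Theorem 2.1.12]{Nes},
\[
 \langle\nabla F(u)-\nabla F(v),u-v\rangle\ \ge\
 \tfrac{\mu\beta}{\mu+\beta}\|u-v\|^2+\tfrac1{\mu+\beta}\|\nabla F(u)-\nabla F(v)\|^2 ,
\]
and then controls a nonlinear recursion. The simplest proof we know of follows Hardt
et al.\ \cite{HRS}; see also \cite{Wu,CP}. It deduces from the same inequality that a
gradient step is a contraction, and sums a geometric series. That proof is short once
the inequality is granted. Written out, it has five stages:
\begin{enumerate}
 \item subtract a linear function from $F$ and apply the descent lemma;
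 \item exchange the two points and add, which gives co-coercivity;
 \item apply the result to $F-\frac\mu2\|\cdot\|^2$ and rearrange, which gives the
 inequality above;
 \item expand a square to obtain contraction;
 \item account for the differing record by the triangle inequality, and sum the series.
\end{enumerate}
Is this chain needed? We show that one calculation like stage 1 is enough, provided
the linear function is chosen well. The textbook convergence proof compares one
gradient step with a point that stays fixed. In a stability proof the comparison point
is the other run, which moves by $-\eta p$, where $p$ is its current gradient.
Subtracting $\langle p,\cdot\rangle$ from the objective cancels exactly this motion,
and the convergence inequality then applies unchanged.

The ingredients are old. Following two coupled runs is the method of \cite{HRS}. Our
Lemma~\ref{lem:step} is the standard one-step inequality for GD (see
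\cite[Chapter 10]{Beck}, and \cite{PZTT} for recent uses with an arbitrary comparison
point), combined with Polyak's gradient bound \cite{Pol}. Subtracting a linear function
is the device behind \cite[Theorem 2.1.5]{Nes}, and the sensitivity constant we reach
is known \cite{HRS,Wu,CP}. What we have not seen elsewhere is the use of the
\emph{other run's} gradient as the linear term. It gives the following.
\begin{enumerate}
 \item A proof of the main theorem of \cite{ZZMW}, with the same algorithm,
 hypotheses, step size, noise and order of iterations, in which one inequality is used
 twice. No optimization result is quoted without proof.
 \item A proof of their guarantee for convex losses \cite[Theorem 3]{ZZMW} from the
 same lemma.
\end{enumerate}
One clause of \cite{ZZMW} needs correction. Privacy with Gaussian noise is asserted
there for every $\eps$, but it fails for very large $\eps$, as noted in \cite{LR} on
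the basis of \cite{Zhao}. In the strongly convex case we prove it for
$\eps\le15\log(2/\delta)$, and show that only the constant $15$ can be improved. The
nonconvex results of \cite{ZZMW} concern a different algorithm and are not treated here.

\medskip\noindent\textbf{Comparison with existing proofs.}
Table~\ref{tab} lists the tool each approach uses for sensitivity. Two known shortcuts
avoid co-coercivity, but neither directly gives the full theorem. The first bounds the
eigenvalues of $I-\eta\nabla^2F$. It needs second derivatives, which the Huber loss
used in \cite{ZZMW} lacks, or else a smoothing argument. The second compares each run
with its exact minimizer, as in the black-box method of \cite{LR}. It certifies the
prescribed noise only after order $\frac\beta\mu\log\frac{n\mu D}{L}$ steps, whereas
for $\eps$-DP the theorem stops after order
$\frac\beta\mu\log\frac{n\mu D\eps}{Ld}$ steps. (Notation is fixed in
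Section~\ref{sec:prelim}.)

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
Proof & Tool for sensitivity & Every $T$ & No Hessian needed\\ \hline
Original \cite{ZZMW} & co-coercivity, nonlinear recursion & yes & yes\\
Contraction \cite{HRS,Wu,CP} & co-coercivity, contraction lemma & yes & yes\\
Spectral & eigenvalues of $I-\eta\nabla^2F$ & yes & no\\
Black box \cite{LR} & stability of exact minimizers & no & yes\\ \hline
Ours & the convergence inequality itself & yes & yes\\ \hline
\end{tabular}
\caption{Ways to bound the sensitivity of the $T$-th iterate by $O(L/(n\mu))$.}
\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We first record the hypotheses and the two properties of the noise that we need. All
norms are Euclidean.

\subsection{Setting}

For a dataset $S=(\xi_1,\dots,\xi_n)$, the empirical risk of $w\in\R^d$ is
$F(w,S)=\frac1n\sum_{i=1}^n f(w,\xi_i)$.

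\begin{assumption}\label{as:curv}
There are constants $\beta>0$ and $\mu\in[0,\beta]$ such that every loss
$\varphi=f(\cdot,\xi)$ is differentiable and satisfies
\begin{equation}\label{eq:curv}
 \frac\mu2\|a-b\|^2\ \le\ \varphi(a)-\varphi(b)-\langle\nabla\varphi(b),a-b\rangle
 \ \le\ \frac\beta2\|a-b\|^2\qquad(a,b\in\R^d).
\end{equation}
\end{assumption}

The two bounds are the definitions of $\mu$-strong convexity and $\beta$-smoothness.
Property \eqref{eq:curv} is preserved by averaging. It is also preserved by subtracting
a linear function, since this leaves the middle expression unchanged.

\begin{assumption}\label{as:ball}
For every $S$, the function $F(\cdot,S)$ has a minimizer $\hat w$ with
$\|\hat w\|\le D$. Every loss is $L$-Lipschitz on the ball of radius $2D$, that is,
$\|\nabla f(w,\xi)\|\le L$ for $\|w\|\le2D$. The starting point $w_0$ does not depend
on $S$ and satisfies $\|w_0-\hat w\|\le D$.
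\end{assumption}

The last condition holds for $w_0=0$. It is implicit in \cite{ZZMW}, whose proofs use it.

\subsection{Differential Privacy}

Two datasets of size $n$ are \emph{neighbors} if one arises from the other by replacing
a single record.

\begin{definition}[\cite{DMNS,DR}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if
$\Pr[\mathcal A(S)\in A]\le e^\eps\Pr[\mathcal A(S')\in A]+\delta$ for all neighbors
$S,S'$ and all measurable $A$. When $\delta=0$ it is called $\eps$-DP.
\end{definition}

Given $\eps>0$, $\delta\in[0,1)$ and a scale $\Delta>0$, define a density $P$ on $\R^d$
and a number $m$ by
\begin{equation}\label{eq:noise}
\begin{aligned}
 P(z)&\propto\exp\Big(-\frac{\eps\|z\|}{\Delta}\Big), & m&=d^2
   &&\text{if }\delta=0,\\
 P(z)&\propto\exp\Big(-\frac{\eps^2\|z\|^2}{4\log(2/\delta)\Delta^2}\Big),\quad
   & m&=d\log(2/\delta)\quad &&\text{if }\delta>0.
\end{aligned}
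\end{equation}
The next lemma is standard (compare \cite{CMS,DR}). Appendix~\ref{app:noise} proves it
with these constants.

\begin{lemma}[Noise]\label{lem:noise}
Let $z\sim P$. Then $\E z=0$ and $\E\|z\|^2\le2m\Delta^2/\eps^2$. Suppose that
$0<c\le1$ and $\|q(S)-q(S')\|\le c\Delta$ for all neighbors $S,S'$. Then $q(S)+z$ is
$(\eps,\delta)$-DP if $\delta=0$, or if $\delta>0$ and
$\eps\le4(1-c)c^{-2}\log(2/\delta)$.
\end{lemma}

\section{Main Results}

We analyze Algorithm~\ref{alg}, first with strong convexity and then without it.
Throughout, $w_t$ and $w'_t$ are its iterates on neighbors $S$ and $S'$, and
$\Delta_t=\|w'_t-w_t\|$.

\begin{algorithm}[ht]
\caption{Gradient descent with output perturbation \cite{ZZMW}}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\Require dataset $S$, start $w_0$, step size $\eta$, number of steps $T$, noise
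parameters $\eps,\delta,\Delta$
\For{$t=0,\dots,T-1$}
 \State $w_{t+1}=w_t-\eta\nabla F(w_t,S)$
\EndFor
\State draw $z$ from the density \eqref{eq:noise}
\Ensure $\wpriv=w_T+z$
\end{algorithmic}
\end{algorithm}

\subsection{Strongly convex case}

The only fact about optimization that we use concerns one step on one function.

\begin{lemma}[One step]\label{lem:step}
Let $\varphi$ satisfy \eqref{eq:curv}, let $0<\eta\le1/\beta$, and let $u,v\in\R^d$.
Then $u^+=u-\eta\nabla\varphi(u)$ satisfies
\begin{align}
 \|u^+-v\|^2&\le(1-\eta\mu)\|u-v\|^2+2\eta\big(\varphi(v)-\varphi(u^+)\big)
   \label{eq:step}\\
 &\le(1-\eta\mu)\|u-v\|^2+\frac\eta\mu\|\nabla\varphi(v)\|^2, \label{eq:key}
\end{align}
where the second line requires $\mu>0$.
\end{lemma}

\begin{proof}
Put $g=\nabla\varphi(u)$. The upper bound in \eqref{eq:curv}, and then the lower bound,
give
\[
 \varphi(u^+)\ \le\ \varphi(u)-\frac\eta2\|g\|^2\ \le\
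 \varphi(v)+\langle g,u-v\rangle-\frac\mu2\|u-v\|^2-\frac\eta2\|g\|^2 .
\]
Multiply by $2\eta$ and use
$2\eta\langle g,u-v\rangle-\eta^2\|g\|^2=\|u-v\|^2-\|u^+-v\|^2$ to get
\eqref{eq:step}. For \eqref{eq:key}, put $s=\|u^+-v\|$. The lower bound in
\eqref{eq:curv} gives
$\varphi(v)-\varphi(u^+)\le\|\nabla\varphi(v)\|s-\frac\mu2s^2
\le\|\nabla\varphi(v)\|^2/(2\mu)$.
\end{proof}

Convergence and sensitivity are now two substitutions into \eqref{eq:key}.

\begin{lemma}[Convergence and sensitivity]\label{lem:both}
Let Assumptions \ref{as:curv} and \ref{as:ball} hold with $\mu>0$, and let
$0<\eta\le1/\beta$. For every $t\ge0$,
\[
 \|w_t-\hat w\|^2\le(1-\eta\mu)^tD^2\qquad\text{and}\qquad\Delta_t\le\frac{2L}{n\mu}.
\]
\end{lemma}

\begin{proof}
First take $\varphi=F(\cdot,S)$, $u=w_t$ and $v=\hat w$. Since $\nabla\varphi(v)=0$,
iterating \eqref{eq:key} gives the first claim. In particular $\|w_t\|\le2D$ for all $t$.

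Next take
\begin{equation}\label{eq:tilt}
 \varphi(w)=F(w,S')-\langle\nabla F(w_t,S),w\rangle,\qquad u=w'_t,\qquad v=w_t .
\end{equation}
Then $u^+=w'_{t+1}+\eta\nabla F(w_t,S)$, so $u^+-v=w'_{t+1}-w_{t+1}$. If $S'$ replaces
the record $\xi$ by $\xi'$, then
$\nabla\varphi(v)=\frac1n\big(\nabla f(w_t,\xi')-\nabla f(w_t,\xi)\big)$, which has
norm at most $2L/n$. Hence \eqref{eq:key} gives
\[
 \Delta_{t+1}^2\ \le\ (1-\eta\mu)\,\Delta_t^2+\eta\mu\Big(\frac{2L}{n\mu}\Big)^2 .
\]
The right side is a convex combination and $\Delta_0=0$, so $\Delta_t$ never exceeds
$2L/(n\mu)$.
\end{proof}

In the next two theorems, Assumptions \ref{as:curv} and \ref{as:ball} hold with
$\mu>0$, and the parameters are those of \cite{ZZMW}:
\[
 \eta=\frac1{\mu+\beta},\qquad \Delta=\frac{5L(1+\beta/\mu)}{n\beta},
 \qquad\text{so that}\qquad \frac{5L}{n\mu}\le\Delta\le\frac{10L}{n\mu}.
\]

\begin{theorem}[Privacy guarantee]\label{thm:priv}
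Let $T$ be arbitrary. If $\delta=0$, Algorithm~\ref{alg} is $\eps$-DP for every
$\eps>0$. If $\delta\in(0,1)$, it is $(\eps,\delta)$-DP for every
$0<\eps\le15\log(2/\delta)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:both} gives $\Delta_T\le\frac25\Delta$. Apply Lemma~\ref{lem:noise}
with $c=\frac25$.
\end{proof}

\begin{theorem}[Utility guarantee]\label{thm:util}
Let $\eps>0$ and $\delta\in[0,1)$, and recall that $m=d^2$ if $\delta=0$ and
$m=d\log(2/\delta)$ otherwise. If
$T\ge\big(1+\frac\beta\mu\big)\log\frac{\mu^2n^2\eps^2D^2}{L^2m}$, then
\[
 \E F(\wpriv,S)-F(\hat w,S)\ \le\ 101\,\frac{\beta L^2m}{n^2\eps^2\mu^2}.
\]
\end{theorem}

\begin{proof}
Use smoothness at $\hat w$, where the gradient vanishes, and then Lemmas
\ref{lem:noise} and \ref{lem:both}:
\[
 \E F(\wpriv,S)-F(\hat w,S)\ \le\ \frac\beta2\,\E\|w_T-\hat w+z\|^2
 \ \le\ \frac\beta2\Big(e^{-\eta\mu T}D^2+\frac{2m\Delta^2}{\eps^2}\Big).
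\]
The two terms in parentheses are at most $1$ and $200$ times $L^2m/(n\eps\mu)^2$,
respectively.
\end{proof}

This completes the proof. Three remarks match these statements with those of \cite{ZZMW}.

\emph{Number of steps.} The factor $1+\beta/\mu$ lies between one and two times the
factor $(\mu^2+\beta^2)/(\mu\beta)$ inside their $T=\Theta(\cdot)$, so the running
time has the same order. The implied constant may even be $1$. Indeed, inserting
$F(\hat w,S)-F(w_{t+1},S)\le-\frac\mu2\|w_{t+1}-\hat w\|^2$ into \eqref{eq:step}
improves the convergence factor to $\frac{1-\eta\mu}{1+\eta\mu}\le e^{-2\eta\mu}$,
which halves our threshold for $T$.

\emph{Dependence on $\delta$.} They write $\log(1/\delta)$ for $\log(2/\delta)$. This
only raises the threshold for $T$, and it changes the risk bound by a constant factor
when $\delta$ is bounded away from $1$. Their bound must be read in that range, since
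the noise does not vanish as $\delta\to1$.

\emph{Range of $\eps$.} With Gaussian noise, Theorem~\ref{thm:priv} covers all
$\eps\le10$ whatever $\delta$ is, while the classical theorem \cite[Theorem A.1]{DR}
on which the original proof relies covers only $\eps<1$. Appendix~\ref{app:large}
shows that a restriction $\eps=O(\log(2/\delta))$ is necessary. For larger $\eps$,
running the algorithm with $2e^{-\eps/15}<\delta$ in place of $\delta$ restores privacy.

\subsection{Convex case}

When $\mu=0$, inequality \eqref{eq:step} still yields both convergence and sensitivity.
The substitutions are given in Appendix~\ref{app:convex}.

\begin{theorem}\label{thm:convex}
Let Assumptions \ref{as:curv} and \ref{as:ball} hold with $\mu=0$, and let $T\ge1$,
$\eta=1/\beta$ and $\Delta=3LT/(\beta n)$. Then Algorithm~\ref{alg} is
$(\eps,\delta)$-DP if $\delta=0$, or if $\delta>0$ and $\eps\le3\log(2/\delta)$. For
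all $\eps>0$ and $\delta\in[0,1)$,
\[
 \E F(\wpriv,S)-F(\hat w,S)\ \le\ \frac{\beta D^2}{2T}+\frac{9mL^2T^2}{\beta n^2\eps^2}.
\]
For $T=\Theta\big([\beta^2n^2\eps^2D^2/(L^2m)]^{1/3}\big)$ this is
$O\big([\sqrt{\beta m}\,LD^2/(n\eps)]^{2/3}\big)$.
\end{theorem}

This is the bound proved for Theorem 3 of \cite{ZZMW}. The statement there has
$\|\hat w\|$ where the proof has $D$.

\section{Conclusion}

For gradient descent on smooth convex losses, stability is the convergence inequality
applied to a linearly shifted objective. With the shift \eqref{eq:tilt},
Lemma~\ref{lem:step} replaces co-coercivity, the two sensitivity calculations and the
two quoted convergence theorems in the analysis of \cite{ZZMW}. All that remains of
the proof is the standard calculation for the noise.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}

\begin{proof}
Symmetry gives $\E z=0$. Put $h=q(S)-q(S')$. At the point $q(S)+z$, the log-ratio of
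the output densities under $S$ and $S'$ is $\Lambda=\log\big(P(z)/P(z+h)\big)$.
Splitting according to whether $\Lambda\le\eps$ gives
\[
 \Pr[q(S)+z\in A]\ \le\ e^\eps\Pr[q(S')+z\in A]+\Pr[\Lambda>\eps],
\]
so privacy follows once $\Pr[\Lambda>\eps]\le\delta$.

If $\delta=0$, the triangle inequality gives $\Lambda\le\eps\|h\|/\Delta\le\eps$. The
radius $\|z\|$ has density proportional to $r^{d-1}e^{-\eps r/\Delta}$, so
$\E\|z\|^2=d(d+1)\Delta^2/\eps^2\le2m\Delta^2/\eps^2$.

If $\delta>0$, put $\ell=\log(2/\delta)$. Then $z\sim\mathcal N(0,\sigma^2I)$ with
$\sigma^2=2\ell\Delta^2/\eps^2$, so $\E\|z\|^2=2m\Delta^2/\eps^2$. Also $\Lambda$ has
the law of $sZ+s^2/2$, where $Z$ is standard normal and
$s=\|h\|/\sigma\le c\eps/\sqrt{2\ell}$. Except with probability at most
$e^{-\ell}<\delta$ we have $Z\le\sqrt{2\ell}$, and then
$\Lambda\le c\eps+c^2\eps^2/(4\ell)\le\eps$ by the condition on $\eps$.
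\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}\label{app:convex}

\begin{proof}
Apply \eqref{eq:step} with $\varphi=F(\cdot,S)$ and $u=w_t$. The choice $v=w_t$ shows
that $F(w_t,S)$ is nonincreasing. The choice $v=\hat w$ gives
\[
 0\ \le\ 2\eta\big(F(w_{t+1},S)-F(\hat w,S)\big)\ \le\
 \|w_t-\hat w\|^2-\|w_{t+1}-\hat w\|^2 .
\]
Hence $\|w_t\|\le2D$, and summing over $t$ yields
$F(w_T,S)-F(\hat w,S)\le\beta D^2/(2T)$. By smoothness and Lemma~\ref{lem:noise}, the
noise raises the expected risk by at most
$\frac\beta2\E\|z\|^2\le\beta m\Delta^2/\eps^2$. This proves the utility bound.

For privacy take $\varphi(w)=F(w,S')-\langle\nabla F(w_t,S'),w\rangle$, $u=w'_t$ and
$v=w_t$. Now $v$ minimizes $\varphi$, so \eqref{eq:step} gives $\|u^+-v\|\le\Delta_t$.
Since
\[
 w'_{t+1}-w_{t+1}=(u^+-v)+\eta\big(\nabla F(w_t,S)-\nabla F(w_t,S')\big),
\]
we get $\Delta_{t+1}\le\Delta_t+2\eta L/n$. Thus $\Delta_T\le\frac23\Delta$, and
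Lemma~\ref{lem:noise} applies with $c=\frac23$.
\end{proof}

\subsection{Discussion of the range of \texorpdfstring{$\eps$}{epsilon}}\label{app:large}

The failure of the classical Gaussian calibration for large $\eps$ is due to
\cite[Theorem 1]{Zhao}. Here is an instance for Algorithm~\ref{alg} with the parameters
of Theorem~\ref{thm:priv}. Let $d=1$, $w_0=0$ and $f(w,\xi)=\frac12(w-\xi)^2$ for
$|\xi|\le1$. The assumptions hold with $\mu=\beta=D=1$ and $L=3$, so $\eta=\frac12$ and
$\Delta=30/n$. The iterate $w_T$ is $1-2^{-T}$ times the sample mean.

Take $S=(1,0,\dots,0)$, $S'=(-1,0,\dots,0)$ and any $T\ge1$, so that
$w_T-w'_T\ge1/n$. With $\ell=\log(2/\delta)$, the noise has variance
$1800\,\ell/(n\eps)^2$. The half-line $[w_T,\infty)$ therefore has probability
$\frac12$ under $S$ and at most $\exp(-\eps^2/(3600\,\ell))$ under $S'$. Privacy would
require
\[
 \frac12\ \le\ \exp\Big(\eps-\frac{\eps^2}{3600\,\ell}\Big)+\delta ,
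\]
which is false whenever $\delta\le\frac14$ and $\eps\ge7200\log(2/\delta)$.

\end{document}
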